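# Intergenerational transfers of income without scale invariance or continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algaba, Moreno-Ternero, Rémila and Solal (2026) characterize the geometric rules, for summable income streams with an unbounded past and future, by means of five axioms. We describe all the rules that satisfy three of them: feasibility, independence of a future income and consistency. It follows that geometric rules can be characterized with no continuity axiom, provided independence refers to whole future streams. Our main theorem omits scale invariance instead. The other four axioms characterize the rules generated by continuous, possibly nonlinear, transfer functions that meet a uniqueness condition in the remote past and a stability condition in the remote future. Both conditions become explicit when all generations use the same function and, near zero, this function is Hölder continuous and passes on a share bounded away from one. The first is then equivalent to the divergence of an integral, and the second to the absence of a positive fixed point.

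## 1 Introduction

Since Koopmans (1960) and Diamond (1965), most axiomatic work on justice between generations has asked how infinite streams should be ranked. Algaba et al. (2026) ask how they should be redistributed. Generations are indexed by the integers, and a rule turns each summable stream of incomes into a stream of awards. Their main theorem says that *feasibility*, *scale invariance*, *independence of a future income*, *consistency* and *continuity* hold together exactly for the *geometric* rules. Under such a rule, each generation keeps a fixed fraction of what it earns and inherits, and bequeaths the rest. Fixed fractions exclude familiar arrangements, such as exempting a subsistence level or asking more of a generation when it is rich.

In this paper, we obtain that theorem as the linear case of more general characterizations. Theorem 1 describes all the rules satisfying feasibility, independence of a future income and consistency. It shows that continuity is needed in the earlier theorem only to pass from independence of one future income to independence of all of them. With the latter axiom, feasibility and weak forms of scale invariance and consistency already characterize the geometric rules (Corollary 1).

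Theorem 2, our main result, retains continuity and omits scale invariance. Each generation then bequeaths a continuous function of its resources, but not every sequence of continuous functions is admissible. Two further conditions are necessary and sufficient, one for each end of time. *Determinacy* says that incomes pin down bequests, although no first generation starts the process. *Stability* says that small disturbances at late dates cannot release a sizable part of the income that would otherwise be passed on forever.

Theorem 3 gives an exact test for determinacy. It covers menus of continuous functions each of which, near zero, either is nonexpansive or bequeaths at most a common share below one. The test decides whether all sequences drawn from the menu are determinate. Under a common Hölder bound, it amounts to the divergence of one integral. As an application, we list the translation invariant rules that satisfy the four axioms and are invariant to a single change of unit (Corollary 3).

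The closest earlier results, besides Algaba et al. (2026), concern finite populations. Hougaard et al. (2017) characterized geometric rules for hierarchies. For rivers, Martínez and Moreno-Ternero (2026a, Lemma 1) show that the counterparts of independence and consistency make each award a function of the agent's disposable inflow. Martínez and Moreno-Ternero (2026b, Theorem 2) omit scale invariance in a pollution model and obtain *generalized geometric rules*, with an arbitrary retention function. The representation by such functions is their idea. Consumption and inheritance functions also appear in Asheim et al. (2010), where the future is infinite. All these models have a first agent, so the question of determinacy does not arise in them.

Determinacy is related to the *echo state property* of input-driven systems (Jaeger, 2001). For compact state spaces, its close connection with continuous dependence on the input is known (Manjunath, 2020; Ortega and Rossmannek, 2025). Proposition 2 and the first statement of Theorem 2 follow that pattern. The integral in Theorem 3 is modeled on the uniqueness condition of Osgood (1898) for differential equations. Most of our work there goes into proving that the condition is necessary. None of these results is used without proof.

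## 2 The model

We use the model of Algaba et al. (2026). A **stream** is a sequence $r\in\mathbb R_+^{\mathbb Z}$ with $\|r\|=\sum_i |r_i|<\infty$. The set of streams is $L^1_+$, and an **allocation rule** is a map $\phi:L^1_+\to L^1_+$. We write $R_j=\sum_{i\le j}r_i$. The stream $\mathbf 1^j$ gives one unit to generation $j$ and nothing to the others.

**Geometric rules.** Given $\lambda\in[0,1]^{\mathbb Z}$,
$$\phi^\lambda_j(r)=\lambda_j\sum_{i\le j}r_i\prod_{k=i}^{j-1}(1-\lambda_k).\tag{1}$$

A **transfer function** is a map $h:\mathbb R_+\to\mathbb R_+$ with $h(x)\le x$ for all $x$. It is **nonexpansive** if $|h(y)-h(x)|\le|y-x|$ for all $x,y$. A **scheme** is a sequence $g=(g_i)_{i\in\mathbb Z}$ of transfer functions, and it is continuous if each $g_i$ is. When generation $i$ holds $x$, it bequeaths $g_i(x)$ and is awarded $f_i(x)=x-g_i(x)$.

A **path** of $g$ for the stream $r$ is a sequence $s\in\mathbb R_+^{\mathbb Z}$ such that
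$$s_i=r_i+g_{i-1}(s_{i-1})\ \text{ for all } i,\qquad \lim_{i\to-\infty}s_i=0.\tag{2}$$
Summing the identities $s_i-s_{i-1}=r_i-f_{i-1}(s_{i-1})$ gives
$$s_j=R_j-\sum_{i<j}f_i(s_i)\le R_j.\tag{3}$$
Hence the awards along a path are summable, and $s_j$ tends to
$$s_\infty=\|r\|-\sum_i f_i(s_i)\ge0$$
as $j\to+\infty$. This is the income that is never awarded. By (2) and (3), a stream that vanishes before some date has exactly one path.

A scheme is **determinate** if every stream has exactly one path.

**Recursive rules.** Given a determinate scheme $g$, let $\phi^g_i(r)=f_i(s_i)$, where $s$ is the path for $r$.

As $\phi_i^g(x\mathbf 1^i)=f_i(x)$, distinct schemes yield distinct rules.

A **run** from date $n$ is a sequence $(z_i)_{i\ge n}$ in $\mathbb R_+$ such that $u_i=z_i-g_{i-1}(z_{i-1})\ge0$ for all $i>n$. Its **income** is $\sum_{i>n}u_i$. A level $w\ge0$ is **stable** if, for each $\epsilon>0$, there are $\delta>0$ and $N$ with the following property: every run from a date $n\ge N$, with $|z_n-w|\le\delta$ and income at most $\delta$, satisfies $z_i\ge w-\epsilon$ for all $i\ge n$. The level $0$ is always stable. A scheme is **stable** if $s_\infty$ is a stable level for each of its paths $s$.

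## 3 Axiomatic analysis

### 3.1 Axioms

The following axioms are taken from Algaba et al. (2026). Each is required for all streams.

**Feasibility:** $\|\phi(r)\|\le\|r\|$. **Balance** asks for equality.

**Scale invariance:** $\phi(\alpha r)=\alpha\phi(r)$ for all $\alpha\ge0$.

**Independence of a future income:** if $r$ and $r'$ differ only at $j$, then $\phi_i(r)=\phi_i(r')$ for all $i<j$.

**Independence of future income streams:** if $r$ and $r'$ agree before $j$, then $\phi_i(r)=\phi_i(r')$ for all $i<j$.

**Translation invariance:** if $r'_{i+1}=r_i$ for all $i$, then $\phi_{i+1}(r')=\phi_i(r)$ for all $i$.

Suppose now that the generations before $j$ have been paid. The remaining problem $r^{[j]}$ equals $0$ before $j$, equals $R_j-\sum_{i<j}\phi_i(r)$ at $j$, and agrees with $r$ after $j$.

**Consistency:** if $r^{[j]}\in L^1_+$, then $\phi_i(r^{[j]})=\phi_i(r)$ for all $i\ge j$.

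**Continuity:** if $\|r^m-r\|\to0$, then $\|\phi(r^m)-\phi(r)\|\to0$.

We also use weaker versions of three of these axioms.

**Weak scale invariance:** $\phi_i(x\mathbf 1^i)=x\,\phi_i(\mathbf 1^i)$ for all $i$ and all $x\ge0$.

**Weak consistency:** if $r^{[j]}\in L^1_+$, then $\phi_j(r^{[j]})=\phi_j(r)$.

**Weak continuity:** if $\|r^m-r\|\to0$, then $\phi_i(r^m)\to\phi_i(r)$ for each $i$.

The last one follows from each of the three continuity notions (taxicab, sup and point-wise) studied by Algaba et al. (2026).

### 3.2 Preliminary results

The first statement below excludes borrowing from the future, and needs no continuity. The second is Proposition 3(1) of Algaba et al. (2026), whose proof only uses weak continuity.

**Proposition 1.** *Let $\phi$ satisfy independence of a future income.*

1. *If $\phi$ is feasible, then $\sum_{i\le j}\phi_i(r)\le R_j$ for all $r$ and $j$.*
2. *If $\phi$ is weakly continuous, it satisfies independence of future income streams.*

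**Proposition 2.** *Let $g$ be a continuous scheme. If $\|r^m-r\|\to0$ and $s^m$ is a path for $r^m$, then a subsequence of $(s^m)$ converges coordinatewise to a path for $r$. Moreover, every stream has at least one path.*

**Proposition 3.** *Let $g$ be a continuous scheme.*

1. *If $g_i$ is nonexpansive for all large $i$, then $g$ is stable.*
2. *If $g_i=h$ for all $i$, then $g$ is stable if and only if the fixed points of $h$ form an interval, possibly $\{0\}$.*

These propositions are proved in the appendix. The next two examples show that, for continuous schemes, neither determinacy nor stability implies the other.

**Example 1.** Let $h(x)=\min\{2x-6,4\}$ on $[4,8]$, and extend $h$ by $h(2x)=2h(x)$ and $h(0)=0$. This function is nondecreasing and Lipschitz, and $x/2\le h(x)\le4x/5$. By Proposition 3, the scheme $g_i=h$ is stable. Let $r_i=3\cdot2^i$ for $i\le0$, and $r_i=0$ otherwise. Both $s_i=4\cdot2^i$ and $s_i=5\cdot2^i$ solve (2) for $i\le0$, and both extend to paths. So the scheme is not determinate. □

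**Example 2.** Let $g_i(x)=\min\{x,x^2\}$ for all $i$. At early dates, two paths $s,s'$ for the same stream lie in $[0,1/2]$, where this function is nonexpansive. For such a date $j$, we get $|s_j-s'_j|\le|s_m-s'_m|\to0$ as $m\to-\infty$. Together with Proposition 2, this gives determinacy. By Proposition 3, the scheme is not stable. Indeed, $\phi^g(\mathbf 1^0)=0$, whereas $\|\phi^g(t\mathbf 1^0)\|=t$ for every $t<1$. □

### 3.3 The main results

Two streams belong to the same **tail class** if they agree at all sufficiently late dates. Without continuity, a rule may use a different scheme on each class, and it may have to select among several paths. There is no other freedom.

**Theorem 1.** *A rule $\phi$ satisfies feasibility, independence of a future income and consistency if and only if there are a scheme $g^\tau$ for each tail class $\tau$, and a path $s(r)$ of $g^\tau$ for each $r\in\tau$, such that:*

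*(a) $\phi_i(r)=f^\tau_i(s_i(r))$ for all $i$;*

*(b) if $r$ and $r'$ differ only at $j$, then $s_i(r)=s_i(r')$ for all $i<j$.*

*The same holds with weak consistency in place of consistency. If $\phi$ also satisfies independence of future income streams, all classes have the same scheme, given by $f_i(x)=\phi_i(x\mathbf 1^i)$.*

**Proof.** Suppose that $\phi$ has this form. Feasibility follows from (3), and independence from (a) and (b). By (3), $r^{[j]}_j=s_j(r)$, so $r^{[j]}$ is a stream in the class of $r$. Its only path is zero before $j$ and agrees with $s(r)$ from $j$ on. This proves consistency.

Conversely, let $\phi$ satisfy feasibility, independence of a future income and weak consistency. Given $\tau$, $j$ and $x\ge0$, take $q\in\tau$ that vanishes before $j$ and has $q_j=x$. Set $f_j^\tau(x)=\phi_j(q)$. Two such streams differ at finitely many dates, all after $j$, so the value does not depend on the choice of $q$. By Proposition 1, it lies in $[0,x]$. Thus $g^\tau_j(x)=x-f^\tau_j(x)$ defines a scheme. Under independence of future income streams, $\phi_j(q)=\phi_j(x\mathbf 1^j)$.

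For $r\in\tau$, let $s_j(r)=R_j-\sum_{i<j}\phi_i(r)$. By Proposition 1, $0\le s_j(r)\le R_j$. Hence $r^{[j]}\in\tau$, and weak consistency gives
$$\phi_j(r)=\phi_j(r^{[j]})=f^\tau_j(s_j(r)),$$
which is (a). It follows that
$$s_{j+1}(r)=r_{j+1}+s_j(r)-\phi_j(r)=r_{j+1}+g^\tau_j(s_j(r)).$$
As $R_j\to0$ when $j\to-\infty$, the sequence $s(r)$ is a path. Finally, (b) follows from independence and the definition of $s(r)$. ∎

**Corollary 1.** *The geometric rules are exactly the rules satisfying feasibility, weak scale invariance, independence of future income streams and weak consistency.*

**Proof.** By Theorem 1, a rule with these properties follows paths of the scheme $g_i(x)=(1-\lambda_i)x$, where $\lambda_i=\phi_i(\mathbf 1^i)\in[0,1]$. Iterating (2) gives
$$s_j=\sum_{m<i\le j}r_i\prod_{k=i}^{j-1}(1-\lambda_k)+s_m\prod_{k=m}^{j-1}(1-\lambda_k).$$
Letting $m\to-\infty$ yields (1). Conversely, the sums in (1) form a path of this scheme, and the $j$-th sum involves no income after $j$. Theorem 1 gives feasibility and consistency, and the other two axioms are immediate. ∎

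By Proposition 1, the five axioms of Algaba et al. (2026) imply those of Corollary 1. Continuity has a much larger role once scale invariance is omitted, as our main result shows.

**Theorem 2.**

1. *A rule satisfies feasibility, independence of a future income, consistency and weak continuity if and only if it is the recursive rule of a continuous and determinate scheme.*
2. *A rule satisfies feasibility, independence of a future income, consistency and continuity if and only if it is the recursive rule of a continuous, determinate and stable scheme.*

**Proof.** Steps 1 and 2 prove the first statement. Steps 3 and 4 then give the second.

**Step 1.** *If $g$ is continuous and determinate, $\phi^g$ satisfies the axioms of the first statement.*

Let $r$ and $r'$ agree before $j$. Follow the path for $r$ before $j$, and continue it by (2) with the incomes $r'$. This produces a path for $r'$, and hence the only one. So condition (b) holds, and Theorem 1 gives the first three axioms. If $\|r^m-r\|\to0$, Proposition 2 applies to every subsequence. By determinacy, the paths for $r^m$ converge coordinatewise to the path for $r$. As each $f_i$ is continuous, weak continuity follows.

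**Step 2.** *A rule $\phi$ satisfying the axioms of the first statement has the stated form.*

By Proposition 1 and Theorem 1, $\phi$ follows paths of the single scheme given by $f_i(x)=\phi_i(x\mathbf 1^i)$. Weak continuity makes this scheme continuous.

Let $s$ be any path for $r$. Let $q^m$ vanish before $m$, equal $s_m$ at $m$, and agree with $r$ after $m$. The only path for $q^m$ agrees with $s$ from $m$ on, so $\phi_j(q^m)=f_j(s_j)$ whenever $m\le j$. Also, $\|q^m-r\|\le R_m+s_m\to0$ as $m\to-\infty$. By weak continuity, $f_j(s_j)=\phi_j(r)$ for all $j$. By (3), these awards determine $s$. So the scheme is determinate and $\phi=\phi^g$.

**Step 3.** *If $g$ is continuous, determinate and stable, then $\phi=\phi^g$ is continuous.*

Let $\|r^m-r\|\to0$, and let $s^m$ and $s$ be the corresponding paths. Fix $\epsilon>0$, and take $\delta$ and $N$ for the stable level $s_\infty$. Choose $n\ge N$ with $|s_n-s_\infty|<\delta$ and $\sum_{i>n}r_i<\delta$. By Step 1, for large $m$ we also have $|s^m_n-s_\infty|<\delta$ and $\sum_{i>n}r^m_i<\delta$. Stability then gives $s^m_\infty\ge s_\infty-\epsilon$.

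Since $\|\phi(r^m)\|=\|r^m\|-s^m_\infty$ and $\epsilon$ is arbitrary, $\limsup_m\|\phi(r^m)\|\le\|\phi(r)\|$. We conclude as in Scheffé (1947), writing
$$\|\phi(r^m)-\phi(r)\|=\|\phi(r^m)\|-\|\phi(r)\|+2\sum_i\max\{\phi_i(r)-\phi_i(r^m),0\}.$$
The last sum tends to zero by weak continuity and dominated convergence.

**Step 4.** *If $\phi^g$ is continuous, then $g$ is stable.*

The function $W(q)=\|q\|-\|\phi^g(q)\|$ is continuous, and it equals the limit of the path for $q$. Let $w=W(r)>0$. The idea is to approach $w$ from below, because a path can always be raised by adding income. Let $t^*$ be the least $t\in[0,1]$ with $W(tr)=w$. Since $W(0)=0$, we have $t^*>0$ and $W(tr)<w$ for $t<t^*$.

Fix $\epsilon>0$. Choose $\eta\in(0,\epsilon)$ such that $W(q)\ge w-\epsilon/2$ whenever $\|q-t^*r\|\le4\eta$. Choose $t<t^*$ such that $p=tr$ satisfies $\|p-t^*r\|\le\eta$ and $W(p)>w-\eta$. Put $\delta=(w-W(p))/2$, so that $0<\delta<\eta/2$. The path $s$ for $p$ tends to $w-2\delta$. Hence there is $N$ such that, for all $n\ge N$,
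$$w-\eta\le s_n\le w-\delta\qquad\text{and}\qquad\sum_{i>n}p_i\le\eta.$$

Take a run $z$ from a date $n\ge N$, with $|z_n-w|\le\delta$ and $\sum_{i>n}u_i\le\delta$. Then $0\le z_n-s_n\le\eta+\delta$. Define a stream $q$ by
$$q_i=p_i\ \ (i<n),\qquad q_n=p_n+z_n-s_n,\qquad q_i=u_i\ \ (i>n).$$
Its path is $s$ before $n$ and $z$ from $n$ on. Moreover, $\|q-p\|\le2(\eta+\delta)\le3\eta$. Therefore $\lim_k z_k=W(q)\ge w-\epsilon/2$. As $z_k\le z_{k-1}+u_k$ for all $k>n$, each $i\ge n$ satisfies
$$z_i\ge\lim_kz_k-\delta\ge w-\epsilon.$$
So $w$ is stable. ∎

Linear schemes are determinate by the proof of Corollary 1, and stable by Proposition 3. Adding scale invariance to the second statement thus returns Theorem 1 of Algaba et al. (2026).

If $\phi^g$ satisfies balance, every path tends to zero, so stability is automatic. Also, $\phi^g$ is translation invariant exactly when all the $g_i$ coincide. One direction follows from $f_i(x)=\phi^g_i(x\mathbf 1^i)$, and the other from translating paths.

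## 4 Further insights

Determinacy refers to all streams and all paths. We now replace it by a test on the transfer functions themselves.

A **menu** $\mathcal M$ is a nonempty set of continuous transfer functions. A scheme is *drawn from* $\mathcal M$ if each $g_i$ belongs to $\mathcal M$. The menu is **regular** if there are $b\in(0,1]$ and $\theta\in(0,1)$ such that each $h\in\mathcal M$ either is nonexpansive on $[0,b]$ or satisfies $h(x)\le\theta x$ on $[0,b]$. A regular menu may thus contain all the linear transfer functions, together with all the continuous ones under which a generation keeps at least the share $1-\theta$. Fix a regular menu and its constants.

An **expansion** is a triple $(h,x,y)$, with $h\in\mathcal M$ and $0\le x<y\le b$, such that
$$D=|h(y)-h(x)|>\ell=y-x.$$
Its **gain** is $a=\log(D/\ell)$. By regularity, the function in an expansion satisfies $h(z)\le\theta z$ on $[0,b]$. In particular, $D\le\theta y$.

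A **cascade** is a sequence of expansions $(h_n,x_n,y_n)_{n\ge1}$ such that
$$\sum_ny_n<\infty\qquad\text{and}\qquad D_{n+1}\ge\ell_n\ \text{ for all }n.$$
A cascade only matches the sizes of successive gaps. It ignores their locations, so its terms need not be compatible with nonnegative incomes. Finally, for $t\in(0,1]$, let
$$\Lambda(t)=\sup\Big(\{1\}\cup\big\{a/y:\ (h,x,y)\text{ is an expansion with }D\ge t\big\}\Big).$$

The main construction is contained in the next result, which is proved in the appendix.

**Proposition 4.** *Let $\mathcal M$ be regular. Suppose that there are expansions $(h_k,x_k,y_k)_{k\ge1}$ and numbers $1\le V_1\le V_2\le\cdots$ such that*
$$D_k\ge e^{-V_k}\ \text{ for all }k,\qquad\sum_ky_k\Big(1+\frac{V_{k+1}}{a_k}\Big)<\infty.\tag{4}$$
*Then some scheme drawn from $\mathcal M$ has a continuum of paths for one stream.*

**Theorem 3.** *Let $\mathcal M$ be a regular menu.*

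1. *All schemes drawn from $\mathcal M$ are determinate if and only if $\mathcal M$ has no cascade.*
2. *Suppose that there are $L\ge1$ and $\beta\in(0,1]$ such that $|h(y)-h(x)|\le L|y-x|^\beta$ for all $h\in\mathcal M$ and $x,y\in[0,b]$. Then all schemes drawn from $\mathcal M$ are determinate if and only if*
$$\int_0^1\frac{dt}{t\,\Lambda(t)}=\infty.\tag{5}$$

**Proof.** Steps 1 and 2 prove the first statement. Steps 3 and 4 then give the second.

**Step 1.** *If a scheme drawn from $\mathcal M$ is not determinate, there is a cascade.*

By Proposition 2, some stream has two distinct paths $s$ and $s'$. If they differ at a date $j$, they differ at every earlier date. So we may take such a $j$ with $R_j\le b$. The gaps $d_i=|s_i-s'_i|$ are positive for $i\le j$, tend to zero as $i\to-\infty$, and satisfy $d_{i+1}=|g_i(s_i)-g_i(s'_i)|$. Hence $d_{i+1}>d_i$ for infinitely many $i<j$. List all these dates as $i_1>i_2>\cdots$.

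Date $i_n$ provides an expansion $(g_{i_n},x_n,y_n)$ with $\{x_n,y_n\}=\{s_{i_n},s'_{i_n}\}$. The gap does not grow at unlisted dates, so $D_{n+1}=d_{i_{n+1}+1}\ge d_{i_n}=\ell_n$. By regularity,
$$(1-\theta)y_n\le f_{i_n}(s_{i_n})+f_{i_n}(s'_{i_n}).$$
Thus $\sum_ny_n\le2\|r\|/(1-\theta)$.

**Step 2.** *If there is a cascade, some scheme drawn from $\mathcal M$ is not determinate.*

The numbers $v_n=\log(1/\ell_n)$ tend to infinity. After deleting initial terms, assume $v_1\ge1$. Let $N_1=1$, and let $N_{k+1}$ be the least $n>N_k$ with $v_n\ge2v_{N_k}$. Put $V_k=2v_{N_k}$, and let $C_k$ be the sum of the $y_n$ over the block $N_k<n\le N_{k+1}$.

Each $n$ in this block satisfies $D_n\ge\ell_{n-1}\ge e^{-V_k}$ and $a_n\ge v_n-v_{n-1}$. So the gains in the block add up to at least $v_{N_{k+1}}-v_{N_k}\ge V_{k+1}/4$. Hence some $n$ in the block has $y_n/a_n\le4C_k/V_{k+1}$, and then
$$y_n\Big(1+\frac{V_{k+1}}{a_n}\Big)\le5C_k.$$
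Select one such expansion from each block. As $\sum_kC_k<\infty$, Proposition 4 applies.

**Step 3.** *If there is a cascade, (5) fails.*

The intervals $[\ell_n,D_n]$ cover $(0,D_1]$. Indeed, for $t\in(0,D_1]$, the first $n$ with $\ell_n\le t$ satisfies $t\le D_n$. On $[\ell_n,D_n]$ we have $\Lambda\ge a_n/y_n$, so this interval contributes at most $y_n$ to the integral. The contribution of $[D_1,1]$ is finite because $\Lambda\ge1$.

**Step 4.** *Under the Hölder bound, if (5) fails, some scheme drawn from $\mathcal M$ is not determinate.*

Let $\kappa=(1+\log L)/\beta$. Every expansion satisfies $D\le L\ell^\beta$ and $D\le1$. So, if $D\ge e^{-V}$ with $V\ge1$, then $a\le\log(1/\ell)\le\kappa V$. Since $y\ge D$, it follows that $\Lambda$ is finite.

Put $V_k=2^k$ and $\Lambda_k=\Lambda(e^{-V_k})$. The integral in (5) equals $\int_0^\infty dv/\Lambda(e^{-v})$, whose integrand is nonincreasing. The interval $[2^{k-1},2^k]$ contributes at least $2^{k-1}/\Lambda_k$, so $\sum_k2^k/\Lambda_k<\infty$. For large $k$, therefore, $\Lambda_k>1$, and there is an expansion with $D_k\ge e^{-V_k}$ and $a_k/y_k\ge\Lambda_k/2$. It satisfies
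$$y_k\Big(1+\frac{V_{k+1}}{a_k}\Big)=\frac{y_k}{a_k}\,(a_k+2^{k+1})\le2(\kappa+2)\frac{2^k}{\Lambda_k}.$$
Proposition 4 applies again. ∎

A menu with one member has only one scheme. Combining Theorems 2 and 3 with Proposition 3 gives the following.

**Corollary 2.** *Let $h$ be a continuous transfer function with $h(x)\le\theta x$ on $[0,b]$, for some $\theta\in(0,1)$ and $b\in(0,1]$. The following are equivalent:*

1. *Some rule with $\phi_i(x\mathbf 1^i)=x-h(x)$, for all $i$ and $x$, satisfies feasibility, independence of a future income, consistency and continuity.*
2. *The function $h$ has no positive fixed point, and $\{h\}$ has no cascade.*

*The rule is then unique. If $h$ is Hölder continuous on $[0,b]$, the absence of a cascade is equivalent to (5).*

**Example 3.** Fix $\gamma>0$ and let $\omega_n=\exp(-2^{\gamma n})$. Take $n_0\ge1$ such that $\omega_n\le2^{-n-3}$ for all $n\ge n_0$, and define
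$$h(x)=\frac x2+P(x),\qquad P(x)=\sum_{n\ge n_0}\max\{0,\ \omega_n-|x-2^{-n}|\}.$$
The tents that make up $P$ have disjoint supports. Thus $h$ is $3/2$-Lipschitz and $h(x)\le2x/3$, so we may take $b=1$.

Since $h(y)-h(x)\ge-(y-x)/2$ for $x<y$, an expansion requires $P(y)-P(x)>\ell/2$. Hence $y$ lies under some tent $n$, and then $D<2\omega_n$ and $a/y\le2^n$. On the other hand, the rising side of tent $n$ is an expansion with $D=3\omega_n/2$ and $a/y=2^n\log(3/2)$. It follows that, for large $v$, $\Lambda(e^{-v})$ lies between two positive constant multiples of $v^{1/\gamma}$.

Therefore, $h$ generates a rule satisfying the four axioms if and only if $\gamma\ge1$. Yet, for every $\gamma$, the difference between $h(x)$ and $x/2$ vanishes at zero faster than any power of $x$. □

We finally weaken scale invariance to invariance under one change of unit, such as a tenfold redenomination.

**Corollary 3.** *Fix $\alpha>1$. A rule satisfies feasibility, independence of a future income, consistency, continuity, translation invariance and $\phi(\alpha r)=\alpha\phi(r)$ for all $r$ if and only if it is the recursive rule of a scheme $g_i=h$, where $h$ is a nonexpansive transfer function with $h(\alpha x)=\alpha h(x)$ for all $x$.*

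**Proof.** For such an $h$, the menu $\{h\}$ is regular and has no expansion. The scheme is determinate by Theorem 3 and stable by Proposition 3, so Theorem 2 gives the first four axioms. Translating a path, or multiplying it by $\alpha$, gives a path for the correspondingly transformed stream. This proves the two invariance properties.

Conversely, Theorem 2 and the invariance properties give $\phi=\phi^g$, with $g_i=h$ continuous and $h(\alpha x)=\alpha h(x)$. By Proposition 3, the fixed points of $h$ form an interval. It contains $0$ and is closed under multiplication by $\alpha$, so it is $\mathbb R_+$ or $\{0\}$. In the first case, $h$ is the identity. In the second,
$$\sup_{x>0}\frac{h(x)}x=\max_{1\le x\le\alpha}\frac{h(x)}x<1,$$
so $\{h\}$ is regular with $b=1$. If $h$ were not nonexpansive, rescaling would provide an expansion $(h,x,y)$. The expansions $(h,\alpha^{-k}x,\alpha^{-k}y)$ all have the same gain, and they satisfy (4) with $V_k=1+\log(1/D)+k\log\alpha$. By Proposition 4, this contradicts determinacy. ∎

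## 5 Discussion

We have separated the roles of scale invariance and continuity in the characterization of geometric rules. With scale invariance, continuity only prevents the rule from depending on the tail class of the stream. Without it, continuity also imposes determinacy and stability. These restrictions have no finite counterpart, since among finitely many agents any continuous transfer functions generate a continuous rule. They can also have distributive content. In Corollary 3, they force the award $x-h(x)$ to be nondecreasing in resources, although no monotonicity axiom is assumed.

Theorems 1 and 2 have no side conditions, but the test in Theorem 3 does. It is proved for regular menus, and its integral form under a Hölder bound. For a menu with several members, it decides whether all the schemes are determinate, not whether a given one is. We have no explicit test for a function that expands gaps arbitrarily close to zero and also satisfies $\limsup_{x\to0}h(x)/x=1$.

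## 6 Appendix

### 6.1 Proofs of the propositions

**Proof of Proposition 1.** For $n>j$, let $q$ be obtained from $r$ by setting the incomes at $j+1,\dots,n$ to zero. Finitely many applications of independence, followed by feasibility, give
$$\sum_{i\le j}\phi_i(r)=\sum_{i\le j}\phi_i(q)\le R_j+\sum_{i>n}r_i.$$
Letting $n\to\infty$ proves the first statement.

For the second, let $r$ and $r'$ agree before $j$. Let $q^n$ agree with $r'$ up to date $n$, and with $r$ afterwards. Then $\phi_i(q^n)=\phi_i(r)$ for $i<j$, and $\|q^n-r'\|\to0$. Weak continuity gives $\phi_i(r')=\phi_i(r)$. ∎

**Proof of Proposition 2.** By (3), $0\le s^m_j\le R_j+\|r^m-r\|$. A diagonal argument gives a subsequence that converges coordinatewise to some $s$ with $0\le s_j\le R_j$ for all $j$. By this bound and the continuity of each $g_i$, the limit satisfies (2). For existence, let $r^m$ be $r$ with all incomes before $-m$ set to zero. Each $r^m$ has a path, and $\|r^m-r\|\to0$. ∎

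**Proof of Proposition 3.** Let $s$ be a path for $r$, let $w=s_\infty$, and fix $\epsilon>0$.

For the first statement, take $\delta=\epsilon/5$. Choose $N$ such that, for all $n\ge N$, $g_n$ is nonexpansive, $|s_n-w|\le\delta$ and $\sum_{i>n}r_i\le\delta$. A run from $n\ge N$, with $|z_n-w|\le\delta$ and income at most $\delta$, satisfies
$$|z_i-s_i|\le|z_n-s_n|+\sum_{k>n}(u_k+r_k)\le4\delta\qquad(i\ge n).$$
Hence $z_i\ge w-\epsilon$.

For the second statement, suppose that the fixed points of $h$ form an interval. Passing to the limit in (2) gives $h(w)=w$, so $h$ is the identity on $[0,w]$. Choose $\delta\in(0,\epsilon]$ such that $h\ge w-\epsilon$ on $[w,w+2\delta]$. A run that starts within $\delta$ of $w$, with income at most $\delta$, never exceeds $w+2\delta$. By induction, it never falls below $w-\epsilon$.

Suppose instead that the fixed points do not form an interval. As they form a closed set, there are fixed points $c<c'$ with none in between. The level $c'$ is the limit of the path for $c'\mathbf 1^0$. A run without income that starts in $(c,c')$ is nonincreasing and converges to a fixed point, which must be at most $c$. So $c'$ is not stable. ∎

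Proposition 4 requires an auxiliary result. It pulls points back through a chain of intervals, a standard device in one-dimensional dynamics (e.g., Li and Yorke, 1975).

A **link** is a triple $(G,K,J)$ in which $G=h^m$ is an iterate ($m\ge1$) of some $h\in\mathcal M$, and $K,J\subset\mathbb R_+$ are compact intervals of positive length with $J\subset G(K)$. Writing $|K|$ for the length of $K$, the **map** of the link is the increasing function
$$T(u)=\frac{|K|u+1}{|J|}.$$

**Lemma 1.** *Let $(G_n,K_n,J_n)_{n\ge1}$ be links with maps $T_n$, and let $(u_n)_{n\ge0}$ be positive numbers. Suppose that $\sum_n\max K_n<\infty$ and that, for all $n\ge1$,*
$$\max J_{n+1}\le\min K_n\qquad\text{and}\qquad T_n(u_n)\le u_{n-1}.$$
*Then some scheme drawn from $\mathcal M$ has a continuum of paths for one stream.*

**Proof.** Cut $K_n$ into $\lceil|K_n|u_n\rceil$ closed intervals of equal length, which is at most $1/u_n$. Their images under $G_n$ are compact intervals that cover $J_n$. So, for one of the pieces, say $I_n$, the interval $B_n=G_n(I_n)\cap J_n$ satisfies
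$$|B_n|\ge 1/T_n(u_n)\ge1/u_{n-1}.$$
Thus $|B_{n+1}|\ge|I_n|$. Put $\rho_n=\min I_n-\min B_{n+1}$. Then $0\le\rho_n\le\max K_n$ and $I_n\subset\rho_n+B_{n+1}$.

Write $G_n=h_n^{m_n}$, and define dates by $t_0=0$ and $t_n=t_{n-1}-m_n$. Let $g_i=h_n$ for $t_n\le i<t_{n-1}$, and $g_i=h_1$ for $i\ge0$. Let $r=\sum_{n\ge1}\rho_n\mathbf 1^{t_n}$, which is a stream.

Given $c\in B_1$, choose $\sigma_1\in I_1$ with $G_1(\sigma_1)=c$. Then choose, recursively, $\sigma_{n+1}\in I_{n+1}$ with $\rho_n+G_{n+1}(\sigma_{n+1})=\sigma_n$. Set
$$s_{t_n+k}=h_n^k(\sigma_n)\quad(n\ge1,\ 0\le k<m_n),\qquad s_k=h_1^k(c)\quad(k\ge0).$$
This sequence satisfies the recursion in (2), and $s_{t_n+k}\le\max K_n\to0$. So, for every $c\in B_1$, there is a path for $r$ with $s_0=c$. ∎

**Proof of Proposition 4.** After deleting initial terms, assume that the sum in (4) is at most $1$. Then
$$a_k\ge y_k\ge D_k\ge e^{-V_k}.$$
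Let $Q=\lceil(1-\theta)^{-2}\rceil$.

**Step 1.** *Each expansion provides a link that can be repeated.*

Since $y_k-x_k<D_k\le\theta y_k$, we have $x_k>(1-\theta)y_k$. Cut $[x_k,y_k]$ into $Q$ equal intervals. One of them, $K_k=[p_k,p'_k]$, has $|h_k(p'_k)-h_k(p_k)|\ge D_k/Q$. Choose a compact interval $J_k\subset h_k(K_k)$ of length $D_k/Q$. Now
$$p'_k-p_k\le(1-\theta)^2y_k\le(1-\theta)p'_k,$$
and therefore
$$e^{-V_k}/Q\le|J_k|\le\max J_k\le\theta p'_k\le p_k.\tag{6}$$
The link $A_k=(h_k,K_k,J_k)$ has the map $u\mapsto e^{-a_k}u+Q/D_k$. Note that $1-e^{-a_k}\ge\min\{a_k,1\}/2\ge e^{-V_k}/2$. So the $n$-th iterate of this map sends $u$ to at most
$$e^{-na_k}u+\frac{Q}{D_k(1-e^{-a_k})}\le e^{-na_k}u+2Qe^{2V_k}.\tag{7}$$

**Step 2.** *At most one further link is needed between $A_k$ and $A_{k+1}$.*

If $\max J_{k+1}\le p_k$, we insert nothing. Otherwise, let $h=h_{k+1}$, choose $\xi_0\in K_{k+1}$ with $h(\xi_0)=\max J_{k+1}$, and put $\xi_i=h^i(\xi_0)$. Then $\xi_{i+1}\le\theta\xi_i$ for all $i$, and $\xi_1>p_k$. Let $m\ge1$ be the least integer with $\xi_{m+1}\le\theta p_k$, so that $\xi_m>\theta p_k$. Define
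$$K=[\xi_1,\xi_0],\qquad J=[\xi_{m+1},\min\{\xi_m,p_k\}].$$
By the intermediate value theorem, $J\subset h^m(K)$. Moreover,
$$|J|=\min\{\xi_m-\xi_{m+1},\ p_k-\xi_{m+1}\}\ge\theta(1-\theta)p_k.$$
We call the link $(h^m,K,J)$ the $k$-th *bridge*. It satisfies
$$\max J\le p_k,\qquad\min K=\max J_{k+1},\qquad\max K\le y_{k+1}\le1.\tag{8}$$
By (6), its map is at most $c_1e^{V_k}(u+1)$, where $c_1=Q/(\theta(1-\theta))$. When there is no bridge, we use the identity in place of this map, and the same bound holds.

**Step 3.** *The links can be assembled as Lemma 1 requires.*

Let
$$U_k=3Qe^{2V_k},\qquad c_2=3+\log(4c_1Q),\qquad n_k=\lceil c_2V_{k+1}/a_k\rceil.$$
Group $k$ consists of $n_k$ copies of $A_k$, followed by the $k$-th bridge if there is one. List the groups in the order $k=1,2,\dots$, and number the links consecutively. By (6), (8) and the case distinction in Step 2, consecutive links satisfy the condition on intervals in Lemma 1. The right endpoints of the intervals $K$ add up to at most $\sum_k(n_ky_k+y_{k+1})$, which is finite by (4).

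Apply the maps of group $k$ to $U_{k+1}$, starting with the last link. After the bridge, the value is at most
$$4c_1Qe^{3V_{k+1}}\le e^{c_2V_{k+1}}.$$
By (7), after the $n_k$ copies of $A_k$ it is at most $1+2Qe^{2V_k}\le U_k$.

Now set $u_0=U_1$, and set $u_n=U_{k+1}$ when link $n$ is the last of group $k$. When links $n-1$ and $n$ belong to the same group, set $u_{n-1}=T_n(u_n)$. The preceding estimate shows that $T_n(u_n)\le u_{n-1}$ also holds at the first link of each group. Lemma 1 completes the proof. ∎

### 6.2 Logical independence of the axioms

Each of the following rules violates exactly one axiom in the second statement of Theorem 2.

- *Feasibility:* $\phi_0(r)=2R_0$, and $\phi_i(r)=0$ for $i\ne0$.
- *Independence of a future income:* $\phi_0(r)=\min\{R_0,r_1\}$, and $\phi_i(r)=0$ for $i\ne0$.
- *Consistency:* $\phi(r)=r/2$.
- *Continuity:* the rule of Example 2, which is nevertheless weakly continuous.

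The first two rules are consistent because passing to $r^{[j]}$ leaves $R_0$ and $r_1$ unchanged when $j\le0$, and only null awards are compared when $j>0$.

In Corollary 1, independence of future income streams cannot be weakened to independence of a future income. Let $\phi(r)=0$ if $r_i=0$ for all large $i$, and $\phi(r)=r$ otherwise. This rule is scale invariant and satisfies the three axioms of Theorem 1, but it is not geometric.
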